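\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\pG}{\psi_{\mathrm G}}
\newcommand{\pB}{\psi_{\mathrm B}}
\newcommand{\eps}{\varepsilon}

\title{Universality of Kullback--Leibler aggregation\\ and the binary exception}
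\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider pure aggregation in generalized linear models with deterministic
design, bounded parameters and a misspecified systematic component, and we ask
how the optimal remainder depends on the distribution of the responses. For an
arbitrary star-shaped class, only two rates occur, up to constants. Every
one-parameter exponential family supported on at least three points has the
Gaussian rate. In fact, any sharp oracle inequality with a star-shaped penalty
that holds in expectation for Gaussian responses holds in all these families,
with exponential deviations. Two-point families have a second rate, which is
also the optimal rate when only a bound on the variance of the noise is known.
The second rate is at most the power $6/7$ of the first, and this exponent is
attained by a problem of convex aggregation. Two observations at each design
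point restore the Gaussian rate for any noise of bounded variance.
\end{abstract}

\noindent\textit{AMS subject classifications.} Primary 62G08; secondary 62J12, 62C20.

\noindent\textit{Key words.} Aggregation, oracle inequalities, generalized linear
models, misspecification, logistic regression, minimax regret, universality.

\section{Introduction}

Aggregation asks for an estimator that predicts almost as well as the best
element of a given class $\cF$, whether or not the class contains the truth. Its
guarantees are sharp oracle inequalities,
\begin{equation}\label{intro}
\E R(\hat h)\le \inf_{h\in\cF}R(h)+\psi ,
\end{equation}
where $R$ is a risk function and the constant in front of the infimum is one.
Nemirovski (2000) singled out three classes built from a finite dictionary: the
dictionary itself, its convex hull and its linear span. Tsybakov (2003)
determined the smallest remainder $\psi$ for each of them in Gaussian regression.
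The Gaussian theory has since been extended to sparse combinations [Rigollet and
Tsybakov (2011)], affine estimators [Dalalyan and Salmon (2012), Bellec (2018a),
Peng (2026)] and shape constraints [Bellec (2018b)].

Rigollet (2012) posed the problem for responses in an exponential family, with
deterministic design and Kullback--Leibler risk. For the three classical
problems and a least favorable dictionary, he obtained bounds of the same order
for Gaussian and for Bernoulli responses. This raises a general question. Does
the optimal remainder depend only on the class, so that the Gaussian theory
applies to every generalized linear model? The same paper points out that
knowledge of the exponential family is a strong assumption, except when the
responses are binary. One would also like to know what this assumption is worth.

When the truth belongs to the class, the first question has a positive answer.
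For smoothness classes, Grama and Nussbaum (1998) proved that generalized linear
models, binary ones included, are asymptotically equivalent to a Gaussian
experiment. For an arbitrary bounded star-shaped class, Li, Yi and Neykov (2025),
extending Neykov (2023), showed that the minimax risk in an exponential family is
determined by the Euclidean local entropy. These results do not cover
(\ref{intro}). There the truth is an arbitrary vector, its distance to $\cF$ may
be much larger than $\psi$, and a comparison that loses a constant factor on the
risk says nothing about the remainder. Rakhlin, Sridharan and Tsybakov (2017)
showed, for random design, that the optimal remainder can be of larger order than
the minimax risk. Upper bounds based on sub-Gaussian tails, such as those of Dai,
Rigollet and Zhang (2012), apply to many distributions at once, but they cannot
tell whether one distribution allows a better rate than another.

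We answer both questions for every bounded star-shaped class, and in particular
for every bounded convex class. Let $\pG(\cF)$ and $\pB(\cF)$ be the optimal
remainders for Gaussian and for Bernoulli responses. The following statements
hold up to constants that depend neither on $\cF$ nor on the sample size.
\begin{enumerate}
\item Every exponential family supported on at least three points has the rate
$\pG(\cF)$, and this rate is attained with exponential deviations.
\item Every family supported on two points has the rate $\pB(\cF)$. This is also
the optimal rate when the noise is unknown and has bounded variance.
\item We always have $\pG(\cF)\lesssim\pB(\cF)\lesssim\pG(\cF)^{6/7}$, and the
exponent $6/7$ cannot be increased. For one convex class the two rates are
$(\log n)/n$ and $\{(\log n)/n\}^{6/7}$.
\item With two observations at each design point, the rate $\pG(\cF)$ is
attainable under unknown noise of bounded variance.
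\end{enumerate}
Thus logistic regression is the only exception to universality, and the size of
the exception is the price of not knowing the random component. Statements 1, 2
and 4 follow from theorems that transfer penalized oracle inequalities from one
model to another, so they also apply to adaptive results.

Throughout, a function on the design is identified with a vector of $\R^n$, and
functions of a real variable act on vectors coordinatewise. We write
$\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the unnormalized Euclidean inner
product and norm, $x_A=(x_i)_{i\in A}$, and $x_{<i}=(x_1,\ldots,x_{i-1})$. The
integral of $\phi$ under $P$ is $P\phi$, and $\KL$ is the Kullback--Leibler
divergence. The letters $c,C$ denote positive constants that may change from line
to line, and $x\asymp y$ means $cy\le x\le Cy$.

Section~\ref{sec:setup} defines the models. The transfer theorems are stated in
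Section~\ref{sec:main}, and the two rates are compared in
Section~\ref{sec:rates}. Section~\ref{sec:ex} gives examples, and the proofs are
in Section~\ref{sec:proofs}.

\section{Kullback--Leibler aggregation}\label{sec:setup}

\subsection{Setup and notation}

An \emph{exponential family} $\cP$ is a collection of probability measures
\[
P_\theta(dy)=\exp\{y\theta-b(\theta)\}\,\nu(dy),\qquad \theta\in J=[-H,H],
\]
where $H>1$, the measure $\nu$ on $\R$ is not concentrated at a point, and $b$ is
finite on a neighborhood of $J$. The family is \emph{binary} if the support of
$\nu$ has two points. There are constants with $0<\kappa^2\le b''\le B^2$ on $J$,
and each moment of $P_\theta$ is bounded on $J$. We put $L=b'(H)-b'(-H)$, and we
regard $J$ as part of the specification of $b$.

The candidates $h$ lie in $[-1,1]^n$, and the true parameter $\theta$ is an
arbitrary point of $J^n$. The choice of $[-1,1]$ is a normalization. An affine
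change of the parameter and a rescaling of $y$ absorb a known dispersion, and map
any compact interval interior to the natural parameter space onto $[-1,1]$.

For $\theta,h\in J^n$, the divergence between the corresponding product measures is
\[
\cK(\theta,h)=\sum_{i=1}^n\{b(h_i)-b(\theta_i)-b'(\theta_i)(h_i-\theta_i)\},
\qquad \bar\cK=\cK/n .
\]
We often use that, for $\theta,g,h\in J^n$,
\begin{equation}\label{three}
\begin{gathered}
\cK(\theta,g)-\cK(\theta,h)=\langle b'(\theta)-b'(g),h-g\rangle-\cK(g,h),\\
\frac{\kappa^2}{2}|h-g|^2\le \cK(g,h)\le\frac{B^2}{2}|h-g|^2 .
\end{gathered}
\end{equation}
Estimators take values in $J^n$. This is no restriction, since truncation to $J$
decreases the loss. By convexity, a randomized estimator can be replaced by its
average.

\subsection{Models for the random component}

A \emph{model} consists of the loss $\cK$ and, for each $\theta\in J^n$, a set of
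admissible distributions for independent responses $Y_1,\ldots,Y_n$. We use four
kinds of models, with $\sigma>0$.
\begin{description}
\item[\normalfont\textsc{Known family} $\cP$.] The response $Y_i$ has
distribution $P_{\theta_i}$.
\item[\normalfont\textsc{Bounded noise} $\cN_\infty(b,\sigma)$.] We know only that
$\E Y_i=b'(\theta_i)$ and $|Y_i-\E Y_i|\le\sigma$.
\item[\normalfont\textsc{Bounded variance} $\cN_2(b,\sigma)$.] We know only that
$\E Y_i=b'(\theta_i)$ and $\operatorname{var}(Y_i)\le\sigma^2$.
\item[\normalfont\textsc{Replicated design} $\cN_2^{\rm rep}(b,\sigma)$.] Here
$Y_i=(Y_{i1},Y_{i2})$ has independent components, each with mean $b'(\theta_i)$
and variance at most $\sigma^2$.
\end{description}
The first is the model of Rigollet (2012). In the others, $\cK$ is the risk
associated with a quasi-likelihood, and the distribution of the noise may vary
with $i$.

\subsection{Oracle inequalities}

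A \emph{penalty} is a function $\pen:[-1,1]^n\to[0,\infty]$. It is
\emph{attainable} in a model if some estimator $\hat h$ satisfies
\begin{equation}\label{oi}
\E\bar\cK(\theta,\hat h)\le\inf_{h\in[-1,1]^n}
\Big\{\bar\cK(\theta,h)+\frac{\pen(h)}{n}\Big\}
\end{equation}
for every $\theta\in J^n$ and every admissible distribution. It is
\emph{star-shaped} if, for some $h^\circ\in[-1,1]^n$,
\[
\pen\big(h^\circ+\lambda(h-h^\circ)\big)\le\pen(h)
\qquad\text{for all $h$ and all }\lambda\in(0,1].
\]
A class $\cF$ is star-shaped if it contains the segment between some fixed
$h^\circ\in\cF$ and each of its points. A penalty that is constant on such a
class and infinite elsewhere is star-shaped, and then (\ref{oi}) reduces to
(\ref{intro}). Nondecreasing functions of a norm, a rank, a sparsity index or a
number of jumps are star-shaped as well.

\section{Main results}\label{sec:main}

All constants in this section depend only on the models being compared. They do
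not depend on $n$ or on the penalty.

\subsection{Families with at least three support points}

\begin{theorem}\label{th:univ}
Let $\cP_0$ be any exponential family and let $\cP$ be an exponential family that
is not binary. There is a constant $C$ with the following property. If a
star-shaped penalty $\pen$ is attainable in $\cP_0$, then there is an estimator
$\hat h$ in the model $\cP$ such that, for all $\theta\in J^n$ and
$h\in[-1,1]^n$,
\begin{equation}\label{expo}
\E\exp\Big\{\frac{\cK(\theta,\hat h)-\cK(\theta,h)}{C}\Big\}\le e^{\pen(h)} .
\end{equation}
In particular, $C\pen$ is attainable in $\cP$ and, for every $\delta\in(0,1)$,
with probability at least $1-\delta$,
\[
\bar\cK(\theta,\hat h)\le\inf_{h\in[-1,1]^n}
\Big\{\bar\cK(\theta,h)+C\,\frac{\pen(h)+\log(1/\delta)}{n}\Big\}.
\]
\end{theorem}

Each model is evaluated with its own loss, and the leading constant remains one.
The theorem has content even when $\cP=\cP_0$. The excess risk can be negative,
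so a bound on its expectation does not control its deviations, and Audibert
(2008) showed that an aggregate can be optimal in one sense and not in the other.

Theorem~\ref{th:univ} cannot be obtained by simulating one experiment from the
other. Two priors on a success probability with the same first two moments give
the same mixture of binomial distributions with two trials, whereas distinct
priors give distinct Gaussian mixtures. So a binomial observation cannot be
randomized into a Gaussian one, however large the variance of the latter.

\subsection{Binary responses and unknown noise}

\begin{theorem}\label{th:bin}
Let $\cM_0$ be a binary family or a model $\cN_\infty(b_0,\sigma_0)$. For every
$b$ and $\sigma$ there is a constant $C$ such that, if a star-shaped penalty
$\pen$ is attainable in $\cM_0$, then $C\pen$ is attainable in $\cN_2(b,\sigma)$.
\end{theorem}

The model $\cN_2(b,\sigma)$ contains $\cN_\infty(b,\sigma)$, and for $\sigma\ge B$
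it contains the exponential family with cumulant function $b$. Hence binary
families, bounded noise and noise of bounded variance have the same attainable
star-shaped penalties, up to constants. In particular, heavy tails cost only a
constant factor on the remainder. The boundedness of the parameters is used here.

\subsection{Replicated designs}

\begin{theorem}\label{th:rep}
Let $\cP_0$ be any exponential family. For every $b$ and $\sigma$ there is a
constant $C$ such that, if a star-shaped penalty $\pen$ is attainable in $\cP_0$,
then $C\pen$ is attainable in $\cN_2^{\rm rep}(b,\sigma)$.
\end{theorem}

A second observation at each design point is therefore as good as exact knowledge
that the noise is Gaussian.

\subsection{Discussion}

The exception has a classical source. A mixture of Bernoulli distributions is
again Bernoulli, so overdispersion cannot be seen in ungrouped binary data
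[McCullagh and Nelder (1989)]. The same fact obstructs empirical Bayes estimation
[Robbins (1956)]. In any other exponential family, a mixture is more dispersed
than the member of the family with the same mean [Shaked (1980)].

This matters for aggregation because, with deterministic design, an estimator can
profit from lack of fit by moving its $i$th prediction slightly toward $Y_i$.
Doing so efficiently requires knowing where the fit is poor. Overdispersion
reveals this, unless the responses are binary or their variances are unknown.
Theorem~\ref{th:univ} shows that no further feature of the family affects the rate.

The proofs first pass to a Bayesian problem. Revealing a random subset of the
responses leads to a posterior about which a few more responses say little. We
then embed a contracted copy of this posterior in the other model, and show that
observations from that model say little about it as well. The revealing step is a
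multiplicative version of the pinning argument of Montanari (2008) and Raghavendra
and Tan (2012). The comparison step uses ideas from the theory of less noisy
channels [K\"orner and Marton (1977), Csisz\'ar and K\"orner (1978), Makur and
Polyanskiy (2018)].

Our estimators come from a minimax theorem, and we make no claim about their
computation. The constants depend on the range of the parameters.
Theorems~\ref{th:bin} and~\ref{th:rep} concern expectations only, and we do not
know whether (\ref{expo}) can be achieved in their setting.

\section{Optimal rates of aggregation}\label{sec:rates}

The optimal rate of aggregation of a class $\cF\subset[-1,1]^n$ in a model $\cM$ is
\[
\psi(\cF,\cM)=\inf_{\hat h}\,\sup
\Big\{\E\bar\cK(\theta,\hat h)-\inf_{h\in\cF}\bar\cK(\theta,h)\Big\},
\]
where the supremum is over $\theta\in J^n$ and the admissible distributions. Note
that the class is fixed, and no supremum over dictionaries is taken. Let
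$\pG(\cF)$ be this rate for the Gaussian family $N(\theta,1)$, and $\pB(\cF)$ the
rate for the Bernoulli family with $b(\theta)=\log(1+e^\theta)$, both with $H=2$.

\begin{theorem}\label{th:two}
Let $\cF\subset[-1,1]^n$ be star-shaped. With constants that depend only on $\cM$,
\[
\psi(\cF,\cM)\asymp
\begin{cases}
\pG(\cF),&\text{if $\cM$ is an exponential family that is not binary},\\
\pB(\cF),&\text{if $\cM$ is a binary family, $\cN_\infty(b,\sigma)$ or $\cN_2(b,\sigma)$}.
\end{cases}
\]
Moreover, $\psi(\cF,\cM)\le C\pG(\cF)$ if $\cM=\cN_2^{\rm rep}(b,\sigma)$.
\end{theorem}

This follows by applying the results of Section~\ref{sec:main} to penalties that
are constant on $\cF$ and infinite elsewhere. The next two theorems determine how
far apart the two rates can be.

\begin{theorem}\label{th:gap}
There are numerical constants $c,C>0$ such that, for every $n$ and every
star-shaped $\cF\subset[-1,1]^n$,
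\[
c\,\pG(\cF)\le\pB(\cF)\le C\,\pG(\cF)^{6/7}.
\]
\end{theorem}

For the converse, split $n=pm$ design points into $p$ blocks $A_1,\ldots,A_p$ of
size $m$. Consider the dictionary of all vectors that have entries $\pm1/p$ on
one block and vanish elsewhere, and let $\cF_{p,m}$ be its convex hull.

\begin{theorem}\label{th:low}
If $p\ge2$ and $m\ge p^{4/3}\log p$, then, with numerical constants,
\[
\pG(\cF_{p,m})\asymp p^{-7/3},\qquad \pB(\cF_{p,m})\asymp p^{-2}.
\]
For $m=\lceil p^{4/3}\log p\rceil$ these rates are of order $(\log n)/n$ and
$\{(\log n)/n\}^{6/7}$.
\end{theorem}

Thus binary families must be excluded from Theorem~\ref{th:univ}. The difference
is due entirely to misspecification, since the minimax risks over
$\theta\in\cF$ are of the same order in all families. The binomial family with
two trials is not binary. On $\cF_{p,m}$, observing each binary response twice
therefore improves the optimal remainder by a factor that can be as large as
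$(n/\log n)^{1/7}$.

\section{Examples}\label{sec:ex}

The examples below show how the transfer theorems are used. In each case it is
enough to know an inequality for the squared loss.

\subsection{Poisson, Gamma and negative binomial regression}

These three families are listed in Rigollet (2012), but they do not satisfy the
sub-Gaussian condition used there for deviation bounds. None of them is binary.

Consider a dictionary $h_1,\ldots,h_M$ whose span has dimension $D$. Write
$\mathsf h_\lambda=\sum_j\lambda_jh_j$, let $|\lambda|_0$ be the number of nonzero
coordinates of $\lambda$, and put
\[
r(\lambda)=1+\min\Big\{D,\ |\lambda|_0\log\Big(1+\frac{eM}{\max(|\lambda|_0,1)}\Big)\Big\}.
\]
For $Y\sim N(\theta,I_n)$, Rigollet and Tsybakov (2011) give an estimator with
$\E|\hat h-\theta|^2\le|\mathsf h_\lambda-\theta|^2+Cr(\lambda)$ for all $\lambda$.
Bellec (2018b) shows that isotonic least squares satisfies
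$\E|\hat h-\theta|^2\le|h-\theta|^2+k(h)\log(en/k(h))$ for every nondecreasing
$h$, where $k(h)$ is the number of distinct values of $h$. Both remainders are
invariant under positive scaling, so Theorem~\ref{th:univ} applies with
$h^\circ=0$.

\begin{cor}
In every exponential family that is not binary, there are estimators $\hat h_1$
and $\hat h_2$ such that each of the following holds with probability at least
$1-\delta$:
\begin{align*}
\bar\cK(\theta,\hat h_1)&\le\inf_{\lambda:\,\mathsf h_\lambda\in[-1,1]^n}
\Big\{\bar\cK(\theta,\mathsf h_\lambda)+C\,\frac{r(\lambda)+\log(1/\delta)}{n}\Big\},\\
\bar\cK(\theta,\hat h_2)&\le\inf_{-1\le h_1\le\cdots\le h_n\le1}
\Big\{\bar\cK(\theta,h)+C\,\frac{k(h)\log(en/k(h))+\log(1/\delta)}{n}\Big\}.
\end{align*}
\end{cor}

\subsection{Convex classes under two moments}

Let $\zeta$ be a vector of independent uniform signs. The next bound is a version
of the offset Rademacher complexity of Liang, Rakhlin and Sridharan (2015).

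\begin{cor}
For every closed convex $\cF\subset[-1,1]^n$,
\[
\psi\big(\cF,\cN_2(b,\sigma)\big)\le\frac Cn\,\sup_{h\in\cF}\E\sup_{g\in\cF}
\Big\{\langle\zeta,g-h\rangle-\frac12|g-h|^2\Big\}.
\]
\end{cor}

Indeed, for the loss $|\theta-h|^2/2$, the excess loss of the least squares
estimator $\hat h$ over any $h\in\cF$ is at most
$\langle Y-\theta,\hat h-h\rangle-|\hat h-h|^2/2$. Independent centered noise with
values in $[-1,1]$ is a conditional expectation of $\zeta$. Jensen's inequality
gives the bound for such noise, and Theorem~\ref{th:bin} does the rest.

\section{Proof of the main results}\label{sec:proofs}

We call the model in which a penalty is known to be attainable the
\emph{source}, and the other model the \emph{target}. When both appear,
quantities attached to the source carry the subscript $0$. Constants depend only
on these two models. In particular, they do not depend on the parameters
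$\eps,\tau,\alpha$ introduced below.

\subsection{Two facts about exponential families}

The first lemma holds in every family. It says that a mixture over nearby
parameters is visible only through the first two moments of the mixing
distribution.

\begin{lem}\label{lem:upper}
Let $|g|\le(H+1)/2$ and $\bar x=\kappa^2(H-1)/4$. For $|x|\le\bar x$, let
$\Lambda_x$ be the product of $N(x,1)$ and the member of the family with mean
$b'(g)+x$. There is a constant $C_0$ such that every random variable
$\eta\in[-\bar x,\bar x]$ satisfies
\[
\KL(\E\Lambda_\eta\,\|\,\Lambda_0)\le C_0\{(\E\eta)^2+(\E\eta^2)^2\}.
\]
\end{lem}

\begin{proof}
The parameter $\theta_x$ with mean $b'(g)+x$ is smooth in $x$, and
$|\theta_x-g|\le(H-1)/4$. Hence $2\theta_x-g\in J$. Let
$\ell_x=d\Lambda_x/d\Lambda_0$. Its first two derivatives in $x$ are equal to
$\ell_x$ times polynomials of degree at most two with bounded coefficients. The
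measure $\ell_x^2\Lambda_0$ is a bounded multiple of
$N(2x,1)\otimes P_{2\theta_x-g}$. So both derivatives are bounded in
$L_2(\Lambda_0)$, and Taylor's formula gives
$\|\E\ell_\eta-1\|_{L_2(\Lambda_0)}\le C(|\E\eta|+\E\eta^2)$. It remains to bound
$\KL$ by the $\chi^2$ divergence.
\end{proof}

The second lemma says that both moments can be seen when the family is not
binary. This is the only place where that assumption is used.

\begin{lem}\label{lem:stat}
Assume that the family is not binary. There is $\bar\tau\in(0,1/2]$ such that, for
all $\tau\in(0,\bar\tau]$ and $g\in J$, there are functions
$\phi_1,\phi_2:\R\to[-1/2,1/2]$, depending measurably on $g$, with the following
property. For every random $\theta\in J$, with $x=\{b'(\theta)-b'(g)\}/L$,
\[
\sum_{k=1}^2\big(\E P_\theta\phi_k-P_g\phi_k\big)^2
\asymp\tau(\E x)^2+\tau^2(\E x^2)^2 .
\]
\end{lem}

\begin{proof}
Fix disjoint compact intervals $I_1<I_2<I_3$ of positive length and positive
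$\nu$-measure, and write $I_2=[a,a']$. Let $y_k$ be the conditional mean of $P_g$
on $I_k$. Define $w\in(0,1)$ by $wy_1+(1-w)y_3=y_2$, and put
\[
\chi=w\frac{\I_{I_1}}{P_g(I_1)}-\frac{\I_{I_2}}{P_g(I_2)}
+(1-w)\frac{\I_{I_3}}{P_g(I_3)} .
\]
This function is bounded uniformly in $g$, and it is orthogonal in $L_2(P_g)$ to
all affine functions.

Let $t=\theta-g$, and let $l$ be the affine function that agrees with $e^{ty}$ at
$a$ and $a'$. On the three intervals,
$e^{ty}-l(y)=\frac12t^2e^{tz}(y-a)(y-a')$ for some $z$ in their convex hull. The
function $\chi(y)(y-a)(y-a')$ is nonnegative, and its mean under $P_g$ lies
between two positive constants. Therefore
\[
P_\theta\chi=e^{b(g)-b(\theta)}\int\chi(y)\{e^{ty}-l(y)\}\,P_g(dy)
\asymp t^2\asymp x^2 .
\]
Take $\phi_2=c\tau\chi$ with $c$ small. Then
$\E P_\theta\phi_2-P_g\phi_2\asymp\tau\,\E x^2$.

Take $\phi_1(y)=\frac12\sin(\sqrt\tau y)$. Since
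$|2\phi_1(y)-\sqrt\tau y|\le\tau y^2$, the quantity
$2P_\theta\phi_1-\sqrt\tau b'(\theta)$, viewed as a function of $b'(\theta)$, has
first and second derivatives bounded by $C\tau$. For $\bar\tau$ small, Taylor's
formula gives a number $q\in[L/4,L]$, depending only on $g$ and $\tau$, such that
\[
\big|\E P_\theta\phi_1-P_g\phi_1-q\sqrt\tau\,\E x\big|\le C\tau\,\E x^2 .
\]
The two estimates together show that
$\sum_k|\E P_\theta\phi_k-P_g\phi_k|\asymp\sqrt\tau|\E x|+\tau\E x^2$.
\end{proof}

\subsection{Two comparison lemmas}

\begin{lem}\label{lem:affine}
Let $\omega$ take finitely many values, and let $\xi$ be a vector-valued function
of $\omega$. Given $\omega$, let $(Z_i)_{i\le n}$ and $(X_i)_{i\le n}$ be two
sequences of independent vectors in $\R^k$ such that
\[
\E[X_i|\omega]=\E[Z_i|\omega],\qquad
\operatorname{cov}(X_i|\omega)\preceq\operatorname{cov}(Z_i|\omega).
\]
If each $Z_i$ takes values in a fixed set of $k+1$ affinely independent points,
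then $\E|\E[\xi|Z]|^2\le\E|\E[\xi|X]|^2$.
\end{lem}

\begin{proof}
We may assume that $\xi$ is scalar. Write $\E[\xi|Z]=\Psi(Z)$, where $\Psi$ is
defined on $(\R^k)^n$ and is affine in each of its $n$ arguments. Fix $\omega$,
let $\mu_i$ be the common means, and expand
\[
\Psi(z)-\xi=\sum_{A\subset\{1,\ldots,n\}}
\Big\langle T_A,\bigotimes_{i\in A}(z_i-\mu_i)\Big\rangle .
\]
The terms are orthogonal when $z=Z$ and when $z=X$. The mean square of the term
indexed by $A$ is $\langle T_A,(\bigotimes_{i\in A}\Sigma_i)T_A\rangle$, where
the $\Sigma_i$ are the covariance matrices. It is monotone in each $\Sigma_i$.
Hence
\[
\E(\xi-\E[\xi|X])^2\le\E(\xi-\Psi(X))^2\le\E(\xi-\E[\xi|Z])^2,
\]
which is equivalent to the claim.
\end{proof}

For the second comparison we need some notation. Suppose that a random element
$V$ has been assigned a \emph{reference distribution} $\mu$, which is measurable
with respect to a $\sigma$-field $\cA$. We write
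\[
\sD(V|\cA)=\E\,\KL\big(\mathrm{Law}(V|\cA)\,\|\,\mu\big).
\]
The reference distribution of a tuple is the product of those of its components.
The chain rule then reads $\sD(V,V'|\cA)=\sD(V|\cA)+\sD(V'|\cA,V)$.

\begin{lem}\label{lem:hybrid}
Let the source be an exponential family, with $\bar x$ and $C_0$ as in
Lemma~\ref{lem:upper}. Let $g'$ be $\cA$-measurable with $|g'_i|\le(H_0+1)/2$, and
let $\eta$ be a random vector with $|\eta_i|\le\bar x$. Let $V=(V_i)_{i\le n}$ take
finitely many values, and assume that its reference distribution gives the
observed value a probability bounded away from zero. Given $(\cA,\eta,V)$, draw
independent variables $Z_i$ from the source with means $b_0'(g'_i)+\eta_i$, and
$Z_i'$ from $N(\eta_i,1)$. Put $W_i=(Z_i,Z'_i)$ and
$\cU_i=\sigma(\cA,V_{<i},W_{>i})$. Then
\[
\frac12\E\big|\E[\eta|\cA,Z]\big|^2\le\sD(V|\cA)+\sum_{i=1}^n
\Big\{C_0\,\E\big(\E[\eta_i|\cU_i]^2+\E[\eta_i^2|\cU_i]^2\big)-\sD(V_i|\cU_i)\Big\}.
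\]
\end{lem}

\begin{proof}
Take as reference for $W_i$ its distribution when $\eta_i=0$. A distribution with
mean $\mu$ has divergence at least $|\mu|^2/2$ from $N(0,I_n)$. The left-hand side
is therefore at most $\sD(Z'|\cA,Z)\le\sD(W|\cA)$.

Now exchange the coordinates one at a time. Let $d_i=\sD(V_{\le i},W_{>i}|\cA)$,
which is finite. By the chain rule, $d_{i-1}-d_i=\sD(W_i|\cU_i)-\sD(V_i|\cU_i)$.
Summing over $i$ gives
\[
\sD(W|\cA)=\sD(V|\cA)+\sum_{i=1}^n\{\sD(W_i|\cU_i)-\sD(V_i|\cU_i)\}.
\]
Finally, apply Lemma~\ref{lem:upper} to the conditional distribution of $\eta_i$
given $\cU_i$.
\end{proof}

\subsection{Reduction to a local problem}

A \emph{state} of the target is a triple $\omega=(\theta,h,\Pi)$, where
$\theta\in J^n$, $h\in[-1,1]^n$, and $\Pi$ is a distribution for $Y$. We do not
yet require $\Pi$ to be admissible. A \emph{prior} is a finitely supported
distribution on states. Its Bayes excess risk is
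\[
\cE=\inf_{\hat h}\E\big[\cK(\theta,\hat h(Y))-\cK(\theta,h)\big].
\]

\begin{lem}\label{lem:dual}
Let $\Omega$ be a set of states whose distributions $\Pi$ are dominated by one
probability measure $\Pi_0$, and let $r:\Omega\to\R$. If $\cE\le\E r(\omega)$ for
every prior on $\Omega$, then there is an estimator such that
$\E_\Pi\cK(\theta,\hat h)-\cK(\theta,h)\le r(\omega)$ for all $\omega\in\Omega$.
\end{lem}

\begin{proof}
The estimators form a weakly compact convex subset of $L_2(\Pi_0;\R^n)$. Each map
$\hat h\mapsto\E_\Pi\cK(\theta,\hat h)$ is convex and strongly continuous on this
set, hence weakly lower semicontinuous. The minimax theorem of Fan (1953) allows
us to exchange the minimum over estimators and the supremum over priors.
\end{proof}

Given $s,\tau\in(0,1)$, draw disjoint sets $S,S'\subset\{1,\ldots,n\}$
independently of $(\omega,Y)$ as follows. Independently for each $i$, put $i$ in
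$S$ with probability $s$. If $i\notin S$, put it in $S'$ with probability $\tau$.
Let $\cG=\sigma(S,Y_S)$. Let $\tilde Y_i=Y_i$ if $i\in S'$, and let $\tilde Y_i$
be a blank symbol $*$ otherwise. For a $\cG$-measurable $g\in J^n$, define
\begin{equation}\label{local}
\xi_i=\I(i\notin S)\,\frac{b'(\theta_i)-b'(g_i)}{L},\qquad
\hat\xi=\E[\xi|\cG,\tilde Y],\qquad u=h-g,\qquad\Gamma=\E\langle\xi,u\rangle .
\end{equation}
Note that $|\xi_i|\le1$. The next lemma finds a residual $\xi$ that is well
correlated with $u$ but hard to predict from $\tilde Y$.

\begin{lem}\label{lem:loc}
Consider a prior with $\cE>0$, and let $\eps\in(0,1/2]$. One can choose $s$,
$\tau\le\eps$ and $g$ so that
\begin{equation}\label{loc}
\E|u|^2\le C\Gamma,\qquad \E|\hat\xi|^2\le C\eps\Gamma,\qquad
\eps^2\cE\le C\tau^2\Gamma .
\end{equation}
\end{lem}

\begin{proof}
Put $f=b'(\theta)$. For a set $A$, let $f^A=\E[f|Y_A]$ and
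$g^A=(b')^{-1}(f^A)$. By (\ref{three}), every $g\in J^n$ that is a function of
$Y_A$ satisfies
\begin{equation}\label{bayes}
\E[\cK(\theta,g)-\cK(\theta,g^A)]=\E\cK(g^A,g)\ge c\,\E|f^A-b'(g)|^2 .
\end{equation}
Let $\cE(t)$ be the expectation of $\cK(\theta,g^A)-\cK(\theta,h)$ when $A$
contains each index independently with probability $t$. This is a polynomial in
$t$. By (\ref{bayes}) it is nonincreasing on $[0,1]$, and $\cE(1)=\cE$.

Let $t$ maximize $t^2\cE(t)$ on $[0,1/2]$, so that $t^2\cE(t)\ge\cE/4>0$. Choose
$s=(1-\eps)t$ and $\tau=(t-s)/(1-s)$. Then $\eps t\le\tau\le\eps$, and $S\cup S'$
contains each index with probability $t$. Maximality gives
$\cE(t)\ge(1-\eps)^2\cE(s)$. Hence
\begin{equation}\label{flat}
\cE(s)-\cE(t)\le2\eps\cE(s),\qquad \eps^2\cE\le4\tau^2\cE(s).
\end{equation}

Define $g_i=g_i^{S\setminus\{i\}}$. This vector is $\cG$-measurable, so
(\ref{bayes}) and (\ref{three}) yield
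\[
\cE(s)\le\E[\cK(\theta,g)-\cK(\theta,h)]
\le\E\langle f-b'(g),u\rangle-\frac{\kappa^2}{2}\E|u|^2 .
\]
The variable $\{f_i-b'(g_i)\}u_i$ is independent of the event $\{i\in S\}$.
Therefore $\E\langle f-b'(g),u\rangle=L\Gamma/(1-s)$. Since $s\le1/2$, we obtain
\[
\cE(s)+\frac{\kappa^2}{2}\E|u|^2\le2L\Gamma .
\]
With (\ref{flat}), this proves the first and third inequalities in (\ref{loc}).
For $i\notin S$ we have $L\hat\xi_i=f_i^{S\cup S'}-f_i^S$, and otherwise
$\hat\xi_i=0$. So (\ref{bayes}) gives $\E|\hat\xi|^2\le C\{\cE(s)-\cE(t)\}$, and
the second inequality follows from (\ref{flat}).
\end{proof}

The oracle inequality in the source enters through the following bound.

\begin{lem}\label{lem:source}
Let $\pen$ be attainable in the source. Let $g'\in J_0^n$ be $\cA$-measurable, let
$\theta'\in J_0^n$ be random, and let $h'\in[-1,1]^n$ take finitely many values.
Put $\eta=b_0'(\theta')-b_0'(g')$. Assume that, given $(\cA,\theta',h')$, the
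observation $Z$ has a distribution that is admissible for $\theta'$. Then
\[
\E\langle\eta,h'-g'\rangle-\frac{B_0^2}{2}\E|h'-g'|^2
\le\E\pen(h')+\frac{1}{2\kappa_0^2}\E\big|\E[\eta|\cA,Z]\big|^2 .
\]
\end{lem}

\begin{proof}
Let $\hat h=\hat h(Z)$ attain the penalty. By (\ref{three}), the left-hand side is
at most
\[
\E[\cK_0(\theta',g')-\cK_0(\theta',h')]
\le\E\pen(h')+\E[\cK_0(\theta',g')-\cK_0(\theta',\hat h)].
\]
Again by (\ref{three}), the last expectation is at most
$\E[\langle\E[\eta|\cA,Z],\hat h-g'\rangle-\kappa_0^2|\hat h-g'|^2/2]$. Maximize
the integrand over $\hat h-g'$.
\end{proof}

We now embed the local problem in the source. For $\alpha>0$ and a constant
$\gamma\in(0,1]$, define
\begin{equation}\label{embed}
g'=h^\circ+\gamma\alpha(g-h^\circ),\qquad
h'=h^\circ+\gamma\alpha(h-h^\circ),\qquad
b_0'(\theta')=b_0'(g')+\alpha\xi .
\end{equation}
There is a constant $\bar\alpha\in(0,1]$ such that, for $\alpha\le\bar\alpha$, we
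have $|g_i'|\le(H_0+1)/2$ and $|\alpha\xi_i|\le\kappa_0^2(H_0-1)/4$. Then
$\theta'\in J_0^n$. Moreover, $h'-g'=\gamma\alpha u$, and $\pen(h')\le\pen(h)$
because the penalty is star-shaped. By (\ref{loc}) we can fix $\gamma$ so that
$\gamma B_0^2\E|u|^2\le\Gamma$. The left-hand side in Lemma~\ref{lem:source} is
then at least $\gamma\alpha^2\Gamma/2$. Thus, for any observation $Z$ whose
distribution given $(\omega,\cG)$ is admissible for $\theta'$,
\begin{equation}\label{key}
\alpha^2\Gamma\le C\,\E\pen(h)+C\alpha^2\,\E\big|\E[\xi|\cG,Z]\big|^2 .
\end{equation}
To prove a transfer theorem, it remains to show that $Z$ predicts $\xi$ hardly
better than $\tilde Y$ does, for some $\alpha$ proportional to $\tau$.

\subsection{Proof of Theorem \ref{th:univ}}

Write $P_\theta=\bigotimes_iP_{\theta_i}$ for $\theta\in J^n$. To obtain
exponential moments, we allow all states with $\pen(h)<\infty$ and
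$\KL(\Pi\|P_\theta)<\infty$. For a prior on these states, put
$\sk=\E\,\KL(\Pi\|P_\theta)$. We shall prove that
\begin{equation}\label{goal}
\cE\le C\{\E\pen(h)+\sk\}.
\end{equation}
Lemma~\ref{lem:dual} then gives an estimator such that, for all these states,
\[
C^{-1}\E_\Pi[\cK(\theta,\hat h)-\cK(\theta,h)]-\KL(\Pi\|P_\theta)\le\pen(h).
\]
Taking $d\Pi/dP_\theta$ proportional to $\exp\{\cK(\theta,\hat h)/C\}$ gives
(\ref{expo}). The other two assertions follow from the inequalities of Jensen and
Markov.

We may assume that $\cE>0$. Apply Lemma~\ref{lem:loc} with $\eps\le\bar\tau$ to be
chosen later. Let $\cI_i=\sigma(\omega,\cG,Y_{<i},\tilde Y_{<i})$. For
$i\notin S$, let $\delta_i$ be the total variation distance between
$\mathrm{Law}(Y_i|\cI_i)$ and $P_{\theta_i}$. Put $\delta_i=0$ for $i\in S$. Apply
the chain rule to $\KL(\Pi\|P_\theta)$, listing the coordinates in $S$ first and
the others in increasing order. With Pinsker's inequality, this gives
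\begin{equation}\label{delta}
\sum_{i=1}^n\E\delta_i^2\le\sk .
\end{equation}
Given $\cI_i$, on $\{i\notin S\}$, the event $\{i\in S'\}$ has probability $\tau$
and is independent of $Y_i$.

The next lemma records that a response is informative about its own mean. It
holds for every exponential family, binary or not.

\begin{lem}\label{lem:own}
Let $v_i=\E[\xi_i^2|\cG,\tilde Y_{<i}]$. Then
$\tau\sum_i\E v_i^2\le C(\E|\hat\xi|^2+\sk)$.
\end{lem}

\begin{proof}
For $t\in J$, let $T(t)=P_t\tanh$. Its derivative is the covariance of $y$ and
$\tanh y$ under $P_t$, which is bounded away from zero. Hence
$\xi_i\{T(\theta_i)-T(g_i)\}\ge c\xi_i^2$. Consider
\[
F_i=v_i\,\I(i\in S')\{\tanh Y_i-T(g_i)\}.
\]
Conditioning on $\cI_i$ and using $\E v_i\xi_i^2=\E v_i^2$, we get
$\E\xi_iF_i\ge c\tau\E v_i^2-2\tau\E v_i\delta_i$. On the other hand, $F_i$ is a
function of $(\cG,\tilde Y)$, so
\[
\E\xi_iF_i=\E\hat\xi_iF_i\le2(\E\hat\xi_i^2)^{1/2}(\tau\E v_i^2)^{1/2}.
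\]
By the Cauchy--Schwarz inequality, these two bounds imply
$\tau\E v_i^2\le C(\E\hat\xi_i^2+\E\delta_i^2)$. Sum over $i$ and use
(\ref{delta}).
\end{proof}

We now construct a randomized summary $V$ of $\tilde Y$. If $i\notin S'$, let
$V_i=*$. If $i\in S'$, choose $k\in\{1,2\}$ uniformly, draw a sign with mean
$\phi_k(Y_i)$, and let $V_i$ consist of $k$ and this sign. Here $\phi_1,\phi_2$
are the functions of Lemma~\ref{lem:stat} for $\tau$ and $g_i$. For $i\notin S$,
the reference distribution of $V_i$ is the distribution that it would have, given
$\cG$, if $Y_i$ were drawn from $P_{g_i}$. For $i\in S$ it is the point mass at
$*$. Draw $W=(Z,Z')$ as in Lemma~\ref{lem:hybrid}, with $\cA=\cG$,
$\eta=\alpha\xi$ and $g'$ as in (\ref{embed}), using independent randomness.

Let $\cU$ be either $\sigma(\cG,V_{<i})$ or $\cU_i$. Both are generated by
$\cI_i$-measurable variables and independent randomness. On $\{i\notin S\}$, it
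follows that
\[
\big|\E[\phi_k(Y_i)|\cU]-\E[P_{\theta_i}\phi_k|\cU]\big|\le\E[\delta_i|\cU].
\]
The divergence between two signs with means $x,x'\in[-1/2,1/2]$ lies between
$(x-x')^2/2$ and $4(x-x')^2/3$. Hence
\[
\sD(V_i|\cU)\asymp\tau\,\E\Big[\I(i\notin S)\sum_{k=1}^2
\big(\E[\phi_k(Y_i)|\cU]-P_{g_i}\phi_k\big)^2\Big].
\]
Put $\Phi_i(\cU)=\E\big(\E[\xi_i|\cU]^2+\tau\E[\xi_i^2|\cU]^2\big)$. The last two
displays and Lemma~\ref{lem:stat}, applied conditionally on $\cU$, give
\begin{equation}\label{single}
c\tau^2\Phi_i(\cU)-C\E\delta_i^2\le\sD(V_i|\cU)
\le C\tau^2\Phi_i(\cU)+C\E\delta_i^2 .
\end{equation}

Take $\alpha=c_1\tau$ with $c_1\le\bar\alpha$. Since $\alpha^2\le\tau$, the $i$th
summand in Lemma~\ref{lem:hybrid} is at most
$C_0\alpha^2\Phi_i(\cU_i)-\sD(V_i|\cU_i)$. By the lower bound in (\ref{single}), a
small enough constant $c_1$ makes this at most $C\E\delta_i^2$. Thus
\[
\frac{\alpha^2}{2}\E\big|\E[\xi|\cG,Z]\big|^2\le\sD(V|\cG)+C\sk .
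\]
Next, $V_{<i}$ is a randomized function of $(\cG,\tilde Y_{<i})$, so Jensen's
inequality gives $\Phi_i(\sigma(\cG,V_{<i}))\le\E\hat\xi_i^2+\tau\E v_i^2$. The
chain rule, the upper bound in (\ref{single}) and Lemma~\ref{lem:own} yield
\[
\sD(V|\cG)=\sum_{i=1}^n\sD(V_i|\cG,V_{<i})\le C\tau^2\E|\hat\xi|^2+C\sk .
\]
Inserting these bounds in (\ref{key}) and using (\ref{loc}), we find
\[
\tau^2\Gamma\le C\{\E\pen(h)+\sk\}+C\eps\tau^2\Gamma .
\]
The constant does not depend on $\eps$, so we may fix $\eps$ with $C\eps\le1/2$.
The last inequality of (\ref{loc}) then gives (\ref{goal}). \qed

\subsection{Proof of Theorems \ref{th:bin} and \ref{th:rep}}

The statistician may add an independent standard normal variable to each
observation. After replacing $\sigma^2$ by $\sigma^2+1$, it is therefore enough to
treat admissible distributions that have a Lebesgue density. Consider the states
with such a distribution $\Pi$ and with $\pen(h)<\infty$. By
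Lemma~\ref{lem:dual}, it suffices to prove that $\cE\le C\,\E\pen(h)$ for every
prior with $\cE>0$.

Apply Lemma~\ref{lem:loc}. We claim that, for $\alpha=c_1\tau$ with a small
constant $c_1$, there is an admissible source observation $Z$ for the parameter
$\theta'$ in (\ref{embed}) such that
\begin{equation}\label{claim}
\E\big|\E[\xi|\cG,Z]\big|^2\le\E|\hat\xi|^2 .
\end{equation}
Given the claim, (\ref{key}) and (\ref{loc}) yield
$\tau^2\Gamma\le C\,\E\pen(h)+C\eps\tau^2\Gamma$, and we conclude as before.

\begin{proof}[Proof of (\ref{claim}) for Theorem \ref{th:bin}]
If the source is a binary family, draw $Z_i$ from it. If it is
$\cN_\infty(b_0,\sigma_0)$, let $Z_i$ take the values $b_0'(g_i')\pm\sigma_0/2$
with mean $b_0'(\theta_i')$. This is admissible when $\alpha\le\sigma_0/4$. In both
cases $\bar Z_i=Z_i-b_0'(g_i')$ takes two $\cG$-measurable values. Given
$(\omega,\cG)$, it has mean $\alpha\xi_i$ and variance at least $c$. Put
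\[
X_i=\frac{\alpha}{\tau}\,\I(i\in S')\,\frac{Y_i-b'(g_i)}{L}.
\]
Given $(\omega,\cG)$, these variables are independent, with means $\alpha\xi_i$
and second moments at most $C\alpha^2/\tau\le Cc_1^2$. For small $c_1$,
Lemma~\ref{lem:affine} with $k=1$ applies to $\bar Z$ and $X$, conditionally on
$\cG$. Since $X$ is a function of $(\cG,\tilde Y)$, this proves (\ref{claim}).
\end{proof}

\begin{proof}[Proof of (\ref{claim}) for Theorem \ref{th:rep}]
By Theorem~\ref{th:univ}, we may assume that the source is the binomial family
with two trials. Write $Z_i=Z_{i1}+Z_{i2}$ as a sum of independent Bernoulli
variables, put $q_i=b_0'(g_i')/2$, and let
\[
\bar Z_i=\big(Z_i-2q_i,\ 4(Z_{i1}-q_i)(Z_{i2}-q_i)\big).
\]
The second coordinate equals $2Z_i(Z_i-1)-4q_iZ_i+4q_i^2$. So, given $\cG$, the
vector $\bar Z_i$ is a one-to-one function of $Z_i$ with three affinely
independent values. Given $(\omega,\cG)$, its mean is
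$(\alpha\xi_i,\alpha^2\xi_i^2)$, and its covariance matrix is at least $cI_2$ by
compactness of the range of the parameters. With
$\bar Y_{ij}=\{Y_{ij}-b'(g_i)\}/L$, put
\[
X_i=\tau^{-1}\,\I(i\in S')\,\big(\alpha\bar Y_{i1},\ \alpha^2\bar Y_{i1}\bar Y_{i2}\big).
\]
The two replicates are independent. Hence $X_i$ has the same conditional mean as
$\bar Z_i$, and its conditional second moment is at most $Cc_1^2$. Apply
Lemma~\ref{lem:affine} with $k=2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:gap}}

The first inequality follows from Theorem~\ref{th:univ}. For the second, the
source is Gaussian and the target is Bernoulli, so all constants are numerical.
Since $\pG(\cF)\le8$, we can fix $\Delta$ with $n\pG(\cF)<\Delta\le9n$. The penalty
equal to $\Delta$ on $\cF$ and infinite elsewhere is attainable in the source.
Consider a prior on states with $h\in\cF$ and $\Pi=P_\theta$, and assume that
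$\cE>0$. By Lemma~\ref{lem:dual}, it suffices to show that
\begin{equation}\label{goal2}
\cE\le C\Delta^{6/7}n^{1/7}.
\end{equation}

\emph{Step 1: localization.} Apply Lemma~\ref{lem:loc}, put $a=\tau/8$, and define
\[
\xi^*=a\xi,\qquad u^*=au,\qquad h'=h^\circ+a(h-h^\circ)\in\cF,\qquad
\Gamma^*=a^2\Gamma=\E\langle\xi^*,u^*\rangle .
\]
The vector $h'-u^*$ is $\cG$-measurable, and $\Gamma^*\le n$. By
Lemma~\ref{lem:own} with $\sk=0$,
\[
\E|\xi|^2=\sum_i\E v_i\le\Big(n\sum_i\E v_i^2\Big)^{1/2}\le C(n\Gamma/\tau)^{1/2}.
\]
Together with (\ref{loc}), this gives
\begin{equation}\label{star}
\E|u^*|^2\le C\Gamma^*,\qquad \E|\xi^*|^2\le C\sqrt{n\Gamma^*},\qquad
\eps^2\cE\le C\Gamma^* .
\end{equation}

Given $(\cG,\tilde Y)$, draw independent signs $V^1_i$ with means
$\I(i\in S')\{Y_i-b'(g_i)\}/(8L)$. These means lie in $[-1,1]$ because
$L=\tanh1$. Given $(\omega,\cG)$, the $V_i^1$ are independent with means
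$\xi_i^*$. For $\beta\in(0,1]$, obtain $V^\beta$ by multiplying the $V^1_i$ by
independent signs of mean $\beta$. The reference distribution of every sign is
uniform, and a sign with mean $x$ has divergence between $x^2/2$ and $x^2$. By the
chain rule and (\ref{loc}),
\begin{equation}\label{dv}
\sD(V^1|\cG)\le\sum_i\E\big(\E[\xi_i^*|\cG,V^1_{<i}]^2\big)
\le a^2\E|\hat\xi|^2\le C\eps\Gamma^* .
\end{equation}

\emph{Step 2: a better center.} Let $N$ be an independent standard normal vector.
Put $X=h'+N$, $\cA=\sigma(\cG,X)$ and $g'=\E[h'|\cA]\in[-1,1]^n$. For
$r\in(0,1]$, let $\mathrm{mmse}(r)$ be the smallest mean squared error for
estimating $h'$ from $\cG$ and $\sqrt r\,h'+N$. It is at most $\E|u^*|^2$. The
point $h^\circ+\sqrt r(h'-h^\circ)$ belongs to $\cF$, so the oracle inequality in
the source also gives $\mathrm{mmse}(r)\le2\Delta/r$. In particular,
$\E|h'-g'|^2\le2\Delta$.

The mutual information $I$ in a Gaussian channel is half the integral of the
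minimum mean squared error [Guo, Shamai and Verd\'u (2005)]. Bounding
$\mathrm{mmse}(r)$ by the geometric mean of our two estimates, we get
\[
I(h';X|\cG)=\frac12\int_0^1\mathrm{mmse}(r)\,dr
\le\big(2\Delta\,\E|u^*|^2\big)^{1/2}.
\]
By data processing, $I(V^1;X|\cG)\le I(h';X|\cG)$. With (\ref{star}) and
(\ref{dv}), this yields
\begin{equation}\label{dd}
\sd:=\sD(V^1|\cA)=\sD(V^1|\cG)+I(V^1;X|\cG)
\le C\eps\Gamma^*+C\sqrt{\Delta\Gamma^*}.
\end{equation}
The chain rule gives $\sum_i\E(\E[\xi^*_i|\cA,V^1_{<i}]^2)\le2\sd$. By Jensen's
inequality, it follows that
\begin{equation}\label{dbeta}
\E\big|\E[\xi^*|\cA]\big|^2\le2\sd,\qquad \sD(V^\beta|\cA)\le2\beta^2\sd .
\end{equation}
Since $h'-g'=u^*-\E[u^*|\cA]$, the first of these bounds and (\ref{star}) give
\begin{equation}\label{gain}
\E\langle\xi^*,h'-g'\rangle\ge\Gamma^*-C\sqrt{\sd\,\Gamma^*}.
\end{equation}

\emph{Step 3: comparison.} Let $C_0$ be the constant of Lemma~\ref{lem:upper} for
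the Gaussian family. Let $\alpha\in(0,1]$ be such that
$\beta=\sqrt{2C_0}\,\alpha\le1$, and draw $Z$ from $N(g'+\alpha\xi^*,I_n)$. Apply
Lemma~\ref{lem:hybrid} with $\eta=\alpha\xi^*$ and $V=V^\beta$. We have
\[
\sD(V_i|\cU_i)\ge\frac{\beta^2}{2}\E\big(\E[\xi^*_i|\cU_i]^2\big)
=C_0\,\E\big(\E[\eta_i|\cU_i]^2\big),
\]
so the terms involving first moments are absorbed. Since $|\xi_i^*|\le1$,
(\ref{dbeta}) and (\ref{star}) give
\[
\frac12\E\big|\E[\eta|\cA,Z]\big|^2\le2\beta^2\sd+C_0\alpha^4\E|\xi^*|^2
\le C\alpha^2\sd+C\alpha^4\sqrt{n\Gamma^*}.
\]
Lemma~\ref{lem:source}, (\ref{gain}) and the bound $\E|h'-g'|^2\le2\Delta$ now imply
\begin{equation}\label{final}
\alpha\Gamma^*\le2\Delta+C\alpha\big(\sqrt{\sd\,\Gamma^*}+\sd\big)
+C\alpha^4\sqrt{n\Gamma^*}.
\end{equation}

Suppose that $\Delta\le\eps^2\Gamma^*$. Then $\sd\le C\eps\Gamma^*$ by (\ref{dd}).
Fix the numerical constant $\eps$ so that the middle term of (\ref{final}) is at
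most $\alpha\Gamma^*/4$. Take $\alpha=c(\Gamma^*/n)^{1/6}$, with $c$ so small that
$\alpha$ is allowed and the last term is also at most $\alpha\Gamma^*/4$. We obtain
$\alpha\Gamma^*\le4\Delta$, that is, $\Gamma^*\le C\Delta^{6/7}n^{1/7}$. If instead
$\Delta>\eps^2\Gamma^*$, the same bound holds because $\Delta\le9n$. In both cases
(\ref{goal2}) follows from (\ref{star}). \qed

\subsection{Proof of Theorem \ref{th:low}}

Write $\cF=\cF_{p,m}$. In view of Theorem~\ref{th:gap}, it is enough to prove that
$\pG(\cF)\le Cp^{-7/3}$ and $\pB(\cF)\ge1/(16p^2)$.

\emph{Gaussian responses.} We use Theorem 2.1 of Bellec (2018a) in the following
integrated form. If $Y\sim N(\theta,I_n)$ and $T_1,\ldots,T_p$ are $p\ge2$
matrices of operator norm at most one, then there is an estimator such that
$\E|\hat h-\theta|^2\le\min_j\E|T_jY-\theta|^2+C\log p$ for all $\theta$, with a
numerical constant $C$.

Let $T_j$ be $\lambda=p^{-2/3}$ times the projection onto the coordinates in $A_j$,
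and put $x=\max_j|\theta_{A_j}|$. Then
\[
\min_j\E|T_jY-\theta|^2\le|\theta|^2-\lambda x^2+\lambda^2m,\qquad
\inf_{h\in\cF}|h-\theta|^2\ge|\theta|^2-\frac{2x\sqrt m}{p}.
\]
The difference is at most $m/(\lambda p^2)+\lambda^2m=2mp^{-4/3}$. Since
$\log p\le mp^{-4/3}$ and $n=pm$, we get $\pG(\cF)\le Cp^{-7/3}$.

\emph{Bernoulli responses.} Choose a block $A$ uniformly at random, and
independent uniform signs $\zeta_i$. Define $\theta$ and $h\in\cF$ by
\[
f_i=b'(\theta_i)=\frac12+\frac{\zeta_i}{4}\,\I(i\in A),\qquad
h_i=\frac{\zeta_i}{p}\,\I(i\in A).
\]
Then $|\theta_i|\le\log3<2$. By (\ref{three}) with $B^2=1/4$,
\[
\cK(\theta,0)-\cK(\theta,h)\ge\frac{m}{4p}-\frac{m}{8p^2}\ge\frac{m}{8p}.
\]
Given $A$, the vector $Y$ is uniform on $\{0,1\}^n$. So $Y$ is independent of $A$,
and $2\E[f_i|Y]-1=(2Y_i-1)/(4p)$. The divergence of a Bernoulli distribution with
mean $q$ from the uniform one is at most $(2q-1)^2$. By (\ref{bayes}), every
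estimator therefore satisfies
\[
\E[\cK(\theta,0)-\cK(\theta,\hat h)]\le\frac{n}{16p^2}=\frac{m}{16p}.
\]
Subtracting the last two displays and dividing by $n$ gives
$\pB(\cF)\ge1/(16p^2)$. \qed

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item \textsc{Audibert, J.-Y.} (2008). Progressive mixture rules are deviation
suboptimal. In \emph{Advances in Neural Information Processing Systems} \textbf{20}.
\item \textsc{Bellec, P. C.} (2018a). Optimal bounds for aggregation of affine
estimators. \emph{Ann. Statist.} \textbf{46} 30--59.
\item \textsc{Bellec, P. C.} (2018b). Sharp oracle inequalities for least squares
estimators in shape restricted regression. \emph{Ann. Statist.} \textbf{46} 745--780.
\item \textsc{Csisz\'ar, I.} and \textsc{K\"orner, J.} (1978). Broadcast channels
with confidential messages. \emph{IEEE Trans. Inform. Theory} \textbf{24} 339--348.
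\item \textsc{Dai, D.}, \textsc{Rigollet, P.} and \textsc{Zhang, T.} (2012).
Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.}
\textbf{40} 1878--1905.
\item \textsc{Dalalyan, A. S.} and \textsc{Salmon, J.} (2012). Sharp oracle
inequalities for aggregation of affine estimators. \emph{Ann. Statist.}
\textbf{40} 2327--2355.
\item \textsc{Fan, K.} (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}
\textbf{39} 42--47.
\item \textsc{Grama, I.} and \textsc{Nussbaum, M.} (1998). Asymptotic equivalence
for nonparametric generalized linear models. \emph{Probab. Theory Related Fields}
\textbf{111} 167--214.
\item \textsc{Guo, D.}, \textsc{Shamai, S.} and \textsc{Verd\'u, S.} (2005). Mutual
information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans.
Inform. Theory} \textbf{51} 1261--1282.
\item \textsc{K\"orner, J.} and \textsc{Marton, K.} (1977). Comparison of two noisy
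channels. In \emph{Topics in Information Theory} 411--423. North-Holland, Amsterdam.
\item \textsc{Li, Y.}, \textsc{Yi, G.} and \textsc{Neykov, M.} (2025). Minimaxity
and efficiency in exponential family regression: From star-shaped to convex
constraints. arXiv:2503.10794.
\item \textsc{Liang, T.}, \textsc{Rakhlin, A.} and \textsc{Sridharan, K.} (2015).
Learning with square loss: Localization through offset Rademacher complexity. In
\emph{Proceedings of the 28th Conference on Learning Theory}.
\item \textsc{Makur, A.} and \textsc{Polyanskiy, Y.} (2018). Comparison of
channels: Criteria for domination by a symmetric channel. \emph{IEEE Trans.
Inform. Theory} \textbf{64}.
\item \textsc{McCullagh, P.} and \textsc{Nelder, J. A.} (1989). \emph{Generalized
Linear Models}, 2nd ed. Chapman and Hall, London.
\item \textsc{Montanari, A.} (2008). Estimating random variables from random sparse
observations. \emph{European Trans. Telecommunications} \textbf{19} 385--403.
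\item \textsc{Nemirovski, A.} (2000). Topics in non-parametric statistics. In
\emph{Lecture Notes in Math.} \textbf{1738} 85--277. Springer, Berlin.
\item \textsc{Neykov, M.} (2023). On the minimax rate of the Gaussian sequence
model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory}
\textbf{69} 1244--1260.
\item \textsc{Peng, J.} (2026). Optimal rates for aggregation of affine estimators.
arXiv:2609.07166.
\item \textsc{Raghavendra, P.} and \textsc{Tan, N.} (2012). Approximating CSPs with
global cardinality constraints using SDP hierarchies. In \emph{Proceedings of the
23rd ACM--SIAM Symposium on Discrete Algorithms}.
\item \textsc{Rakhlin, A.}, \textsc{Sridharan, K.} and \textsc{Tsybakov, A. B.}
(2017). Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}
\textbf{23} 789--824.
\item \textsc{Rigollet, P.} (2012). Kullback--Leibler aggregation and misspecified
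generalized linear models. \emph{Ann. Statist.} \textbf{40} 639--665.
\item \textsc{Rigollet, P.} and \textsc{Tsybakov, A. B.} (2011). Exponential
screening and optimal rates of sparse estimation. \emph{Ann. Statist.} \textbf{39}
731--771.
\item \textsc{Robbins, H.} (1956). An empirical Bayes approach to statistics. In
\emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} \textbf{1} 157--163.
\item \textsc{Shaked, M.} (1980). On mixtures from exponential families.
\emph{J. Roy. Statist. Soc. Ser. B} \textbf{42} 192--198.
\item \textsc{Tsybakov, A. B.} (2003). Optimal rates of aggregation. In
\emph{Learning Theory and Kernel Machines} 303--313. Springer, Berlin.
\end{list}
\endgroup

\end{document}
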